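# Limits of the Worst-Case Data-Generating Probability Measure: Vacuous Bounds at VC Dimension Two and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization gap of a learning algorithm can be bounded by replacing the type of the training dataset with a worst-case data-generating probability measure in a relative entropy ball. This paper determines how far such bounds can be improved. The loss may be split into arbitrarily many pieces, each with its own worst-case measure, and the splitting may depend on the true data distribution. For every sample size $n$, a class of VC dimension two is constructed on which every algorithm has an expected gap of at most $(1+\varepsilon)/n$, while the best such bound, with the true distribution as reference, is at least $1-\varepsilon$. Both the ratio $n$ and the dimension two are optimal. Over classes of VC dimension at most $v\ge2$ and Littlestone dimension at most $d\ge v$, the best bound has worst-case order exactly $\min\{1,\sqrt{v/n}+d/n\}$. The term $d/n$ disappears when the reference is the type of the aggregated training and test datasets.

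## 1. Introduction

The worst-case data-generating (WCDG) probability measure of Zou, Perlaza, Esnaola and Altman [1] maximizes the expected loss over a relative entropy ball around a reference measure. It yields exact expressions for the generalization gap, developed further in [2]. These expressions involve the type of the training dataset. To obtain a guarantee that does not involve the type, one places the type, or a conditional average of it, in a ball and takes the worst case over that ball.

A single ball per model is often wasteful, and the usual remedy is chaining. The question addressed here is whether arbitrary chaining makes WCDG bounds accurate. The answer depends on the reference measure. Two references are singled out in [1]: the true data distribution and the type of an aggregated dataset. The second always recovers the Vapnik–Chervonenkis (VC) rate. The first can fail completely at VC dimension two.

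### 1.1 Related Works

Relative entropy bounds on the generalization gap [3, 4] have been combined with chaining in [5–7]. For Gaussian processes, chaining is sharp up to a universal constant [8]. Information-theoretic and convex-order forms of this fact appear in [9, 10]. Obstructions to analogous statements have been found for log-convex tails [11] and under Bernstein moment bounds [12]. For positive empirical processes, Park and Pham [13] cover the event of a large supremum by half-spaces of small total probability. Their theorem concerns actual types, whereas a relative entropy ball also contains measures that are not types.

The closest limitations in learning theory concern thresholds. Proper consistent learners can require unbounded mutual information [14], and PAC-Bayes bounds fail when the prior is chosen before the distribution [15]. Lower bounds for convex optimization appear in [16]. These results apply to all accurate learners in their settings, but only to unchained bounds. The present lower bound allows arbitrary chains and distribution-dependent priors. It applies to the worst-case algorithm and to one explicit empirical risk minimizer.

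The familiar hard examples do not obstruct such chains. Theorem 4 gives the optimal rate for thresholds. Theorem 3 gives it for lines in finite projective planes, which have VC dimension two and no uniformly bounded bracketing numbers [17].

The Littlestone dimension also governs laws of large numbers under adversarial sampling, where the rate is $\sqrt{d/n}$ [18]. The dependence found here is $d/n$.

### 1.2 Contributions

The first contribution is an explicit class of VC dimension two on which every chained WCDG bound is vacuous, although the true gap is essentially $1/n$ (Theorem 2). The construction uses recursive secret sharing. A duality statement (Theorem 1) handles all chains at once.

The second contribution is a matching upper bound (Theorems 3 and 4). It gives the exact worst-case order of the best chained bound in terms of the sample size, the VC dimension and the Littlestone dimension (Theorem 5).

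The third contribution separates the two reference measures. With the true distribution as reference, the best bound can decay arbitrarily slowly on one fixed problem of VC dimension two (Corollary 1). With the aggregated type, it is always $O(\sqrt{v/n})$ (Theorem 6).

### 1.3 Notation

Sets of models and data points are finite, except in Corollary 1. The probability measures on $\Omega$ form the set $\triangle(\Omega)$, and those absolutely continuous with respect to $Q$ form $\triangle_Q(\Omega)$. For a signed measure $P$, let $\langle P,g\rangle=\sum_zP(z)g(z)$. Relative entropy, entropy and mutual information are denoted by $D$, $H$ and $I$, in nats. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The following variational formulas are used throughout:

$$
\log\langle Q,e^g\rangle=\max_P\{\langle P,g\rangle-D(P\|Q)\},\qquad
D(P\|Q)=\sup_g\{\langle P,g\rangle-\log\langle Q,e^g\rangle\}.\tag{1}
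$$

## 2. Problem Formulation

A learning problem consists of a set of models $\mathcal M$, a set of data points $\mathcal Z$, a loss $\ell:\mathcal M\times\mathcal Z\to\{0,1\}$, and a measure $P_Z\in\triangle(\mathcal Z)$. Let $A_\theta=\{z:\ell(\theta,z)=0\}$. Following [1], define

$$
G(\theta,P_1,P_2)=\langle P_1-P_2,\ell(\theta,\cdot)\rangle=P_2(A_\theta)-P_1(A_\theta).
$$

The dataset $\boldsymbol Z=(Z_1,\dots,Z_n)$ is i.i.d. with law $P_Z$, and its type is $P_{\boldsymbol Z}=\frac1n\sum_i\delta_{Z_i}$. An algorithm is a kernel that produces a model $\Theta$ from $\boldsymbol Z$. Its doubly-expected generalization gap is $\mathbb E\,G(\Theta,P_Z,P_{\boldsymbol Z})$. The largest such gap over all algorithms is

$$
\Gamma_n(P_Z)=\mathbb E\max_\theta G(\theta,P_Z,P_{\boldsymbol Z}).
$$

The VC dimension of the problem is that of the family $\{A_\theta\}$. If it is at most $v$, the classical bound [19, Theorem 8.3.23] is

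$$
\Gamma_n(P_Z)\le C\sqrt{v/n}.\tag{2}
$$

The Littlestone dimension is the least $d$ such that some deterministic online predictor of membership in $A_\theta$ makes at most $d$ mistakes, for every $\theta$ and every sequence of points. It lies between the VC dimension and the binary logarithm of the number of distinct sets $A_\theta$ [20].

## 3. An Auxiliary Optimization Problem

Fix a reference $P_S\in\triangle(\mathcal Z)$. For $g:\mathcal Z\to\mathbb R$ and $\gamma\ge0$, let

$$
\mathsf W(g,\gamma)=\max\{\langle P-P_S,g\rangle:\ P\in\triangle(\mathcal Z),\ D(P\|P_S)\le\gamma\}.
$$

This is the optimization problem of [1], with $g$ as the loss. When the maximizer is the Gibbs measure $P^\star\propto e^{g/\beta}P_S$, its value is $\beta\big(D(P^\star\|P_S)+D(P_S\|P^\star)\big)$ [1]. The next definition optimizes over all ways of combining such problems.

**Definition 1 (Chains).** Let $\mu\in\triangle(\mathcal M)$. A *chain* for $\mu$ is a finite list of *links* $(\nu_i,g_i)$, with $\nu_i\in\triangle_\mu(\mathcal M)$ and $g_i:\mathcal Z\to\mathbb R$, such that

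$$
\mu(\theta)\mathbf 1_{A_\theta}(z)=\sum_i\nu_i(\theta)g_i(z)\quad\text{for all }\theta,z.\tag{3}
$$

Its *value* is $\sum_i\mathsf W\big(g_i,D(\nu_i\|\mu)/n\big)$. The infimum of these values is $B_n(P_S,\mu)$, and $B_n(P_S)=\sup_\mu B_n(P_S,\mu)$.

The measure $\mu$ stands for the law of the output model. The simplest chain has one link $(\delta_\theta,\mu(\theta)\mathbf 1_{A_\theta})$ per model, with radius $\frac1n\log\frac1{\mu(\theta)}$.

More generally, let finite-valued variables $V_1,V_2,\dots,V_r$ be generated from $\Theta\sim\mu$ by arbitrary kernels, and suppose that $\mathbf 1_{A_\theta}=\sum_k\mathbb E[g_{k,V_k}\mid\Theta=\theta]$. The pairs $(P_{\Theta|V_k=u},\Pr(V_k=u)g_{k,u})$ then form a chain. By (1), for all $\beta_k>0$ its value is at most

$$
\sum_k\beta_k\left(\frac{I(V_k;\Theta)}n+\mathbb E\log\Big\langle P_S,\exp\frac{g_{k,V_k}-\langle P_S,g_{k,V_k}\rangle}{\beta_k}\Big\rangle\right).\tag{4}
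$$

Chained union bounds and chained PAC-Bayes bounds relax (4). They replace the mutual information by a log-cardinality or by a divergence from a prior, and they estimate the log-partition function. Bracketing is also included, since a remainder $g\le0$ satisfies $\mathsf W(g,\gamma)\le\langle P_S,|g|\rangle$ for every $\gamma$. A lower bound on $B_n$ therefore limits all of these arguments.

### 3.1 The Solution

For a kernel $(R_\theta)$ with values in $\triangle(\mathcal Z)$, write $R_\nu=\sum_\theta\nu(\theta)R_\theta$.

**Definition 2 (Admissibility).** For real $n>0$, the kernel is *$n$-admissible* for $(P_S,\mu)$ if

$$
nD(R_\nu\|P_S)\le D(\nu\|\mu)\quad\text{for all }\nu\in\triangle_\mu(\mathcal M).\tag{5}
$$

Taking $\nu=\mu$ gives $R_\mu=P_S$. Thus (5) is a strong data processing inequality with constant $1/n$. Its dual form is classical [21, 22].

**Lemma 1.** *Condition (5) holds if and only if*

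$$
\sum_\theta\mu(\theta)e^{n\langle R_\theta,g\rangle}\le\langle P_S,e^g\rangle^n\quad\text{for all }g:\mathcal Z\to\mathbb R.\tag{6}
$$

*Proof.* By (1), each condition states that $n\langle R_\nu,g\rangle-n\log\langle P_S,e^g\rangle\le D(\nu\|\mu)$ for all $\nu$ and $g$. ∎

**Theorem 1 (Duality).** *With the maximum taken over kernels that are $n$-admissible for $(P_S,\mu)$,*

$$
B_n(P_S,\mu)=\max_R\sum_\theta\mu(\theta)G(\theta,P_S,R_\theta).
$$

*Proof.* For any chain and any admissible kernel, (3) and (5) give

$$
\sum_\theta\mu(\theta)G(\theta,P_S,R_\theta)=\sum_i\langle R_{\nu_i}-P_S,g_i\rangle\le\sum_i\mathsf W\big(g_i,D(\nu_i\|\mu)/n\big).\tag{7}
$$

For the converse, let $F$ be a real function on $\operatorname{supp}\mu\times\mathcal Z$. Let $p(F)$ be the infimum of the right-hand side of (7) over finite decompositions $F=\sum_i\nu_i\otimes g_i$. The functional $p$ is finite, nonnegative, positively homogeneous and subadditive.

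Let $F_0$ be the left-hand side of (3). The Hahn–Banach theorem provides a linear functional $\Lambda\le p$ with $\Lambda(F_0)=p(F_0)=B_n(P_S,\mu)$. Write

$$
\Lambda(F)=\sum_\theta\langle R_\theta-P_S,F(\theta,\cdot)\rangle
$$

for some signed measures $R_\theta$. Taking $F=\nu\otimes g$ shows that $\langle R_\nu-P_S,g\rangle\le\mathsf W(g,D(\nu\|\mu)/n)$ for every $g$.

The ball $\{P\in\triangle(\mathcal Z):nD(P\|P_S)\le D(\nu\|\mu)\}$ is compact and convex, so by separation it contains $R_\nu$. Hence each $R_\theta$ is a probability measure, the kernel is admissible, and it attains $\Lambda(F_0)$. ∎

### 3.2 Basic Properties

The next lemma shows that chains give valid bounds and lose at most a factor $n$.

**Lemma 2.** *An algorithm whose output has law $\mu$ has a doubly-expected gap of at most $B_n(P_Z,\mu)$. Moreover,*

$$
\Gamma_n(P_Z)\le B_n(P_Z)\le\min\{1,\ n\,\Gamma_n(P_Z)\}.\tag{8}
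$$

*Proof.* Let $R_\theta=\mathbb E[P_{\boldsymbol Z}\mid\Theta=\theta]$. Since $\mathbb E\,e^{n\langle P_{\boldsymbol Z},g\rangle}=\langle P_Z,e^g\rangle^n$, Jensen's inequality gives (6). Theorem 1 then gives the first claim and the first inequality in (8). It also gives $B_n\le1$.

Now let $R$ be any admissible kernel. Under the joint law $\mu(\theta)R_\theta(z)$, the data point has law $P_Z$. Consider the algorithm that draws $\Theta$ from the corresponding conditional law given $Z_1$. The other data points are independent of $\Theta$, so its gap is $\frac1n\sum_\theta\mu(\theta)G(\theta,P_Z,R_\theta)$. This is at most $\Gamma_n(P_Z)$. ∎

**Lemma 3.** *Let $R$ be $n_0$-admissible for $(P,\mu)$, let $P'$ be a probability measure, and let $\alpha\in(0,1]$ satisfy $\alpha n\le n_0$. Then $\alpha R_\theta+(1-\alpha)P'$ is $n$-admissible for $(\alpha P+(1-\alpha)P',\mu)$.*

*Proof.* By joint convexity, the relative entropy between the two mixtures is at most $\alpha D(R_\nu\|P)$. ∎

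## 4. Analysis of a Class of VC Dimension Two

The following theorem is the main lower bound.

**Theorem 2.** *For all integers $m,q\ge2$, there is a binary classification problem with $q^{m!-1}$ models, VC dimension at most two and Littlestone dimension at most $m$, such that for every $n\ge1$,*

$$
\Gamma_n(P_Z)\le\frac1n+\frac{n-1}{2q},\qquad
B_n(P_Z,\mu)\ge\Big(1-\frac1q\Big)\min\Big\{1,\frac m{2n}\Big\},
$$

*where $\mu$ is uniform on $\mathcal M$. In particular, for $\varepsilon\in(0,1)$, $m\ge2n$ and $q\ge n^2/\varepsilon$,*

$$
\Gamma_n(P_Z)\le\frac{1+\varepsilon}n\qquad\text{and}\qquad B_n(P_Z,\mu)\ge1-\varepsilon.\tag{9}
$$

Consequently, the factor $n$ in (8) is exact. Since $m$ can be arbitrarily large in (9), dividing all the radii by a fixed constant does not repair the bound.

### 4.1 The Construction

There are $m$ parties. Each pair $j<k$ shares, by a one-time pad, a secret that determines everything held by the parties before $j$.

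Let $b_0=0$ and $b_j=b_{j-1}+(m-j)(b_{j-1}+1)$ for $1\le j<m$. A model is a collection of keys

$$
\theta=(K_{jk})_{1\le j<k\le m},\qquad K_{jk}\in\mathbb Z_q^{\,b_{j-1}+1}.
$$

Call $K_j=(K_{jk})_{k>j}$ the $j$-th row. The first $j$ rows contain $b_j$ symbols. Since $b_j+1=(m-j+1)(b_{j-1}+1)$, a model consists of $b_{m-1}=m!-1$ symbols.

Define the secrets and their encryptions by

$$
\sigma_j=(K_1,\dots,K_{j-1},0)\in\mathbb Z_q^{\,b_{j-1}+1},\qquad T_{jk}=K_{jk}+\sigma_j\quad(j<k).
$$

The last entry of $\sigma_j$ is a single zero symbol. The share of party $k$ is

$$
s_k(\theta)=\big((T_{jk})_{j<k},\ (K_{kl})_{l>k}\big).
$$

It takes values in the product $\mathcal U_k$ of the groups containing these blocks.

A pattern is a pair $(k,u)$ with $1\le k\le m$ and $u\in\mathcal U_k$; the index $k$ is its *level*. The model $\theta$ predicts $1$ on $(k,u)$ exactly when $u=s_k(\theta)$. Every data point has label $1$ and is identified with its pattern. With the zero-one loss,

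$$
A_\theta=\{(k,s_k(\theta)):1\le k\le m\}.
$$

Under $P_Z$, the level $k$ is uniform, and $u$ is then uniform on $\mathcal U_k$.

### 4.2 Dimensions and the True Gap

**Lemma 4.** *The construction has the following properties.*

*(a) Its VC dimension is at most two, and its Littlestone dimension is at most $m$.*

*(b) $P_Z(A_\theta)\le1/q$ for every $\theta$.*

*(c) Two independent data points lie in a common set $A_\theta$ with probability at most $1/q$.*

*Proof.* (a) Three shattered points would lie in one set $A_\theta$, and so would have distinct levels $i<j<k$. The point of level $j$ specifies $K_{jk}$, and the point of level $k$ specifies $T_{jk}$. Together they specify $\sigma_j$, and hence the rows $K_1,\dots,K_{j-1}$. The share $s_i$ depends only on $K_1,\dots,K_i$. Every set containing the last two points therefore contains the first, which contradicts shattering.

The online predictor that answers $1$ only on points already known to be in $A_\theta$ makes at most $|A_\theta|=m$ mistakes.

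(b) The set $A_\theta$ contains one point of each level, and $|\mathcal U_k|\ge q$.

(c) Two points of the same level lie in a common set only if they coincide, which has probability at most $1/q$. For levels $j<k$, the blocks in the positions of $K_{jk}$ and $T_{jk}$ must end in the same symbol. This has probability $1/q$. ∎

### 4.3 An Admissible Kernel

Any two shares determine all the shares that precede them. Nevertheless, the shares satisfy a product inequality whose exponent does not grow with $m$. The proof adapts the iterated Hölder argument of Finner [23]. A key can influence many shares here, so the order of integration matters.

**Lemma 5.** *Let $\Theta$ be uniform on $\mathcal M$. For all functions $\psi_k:\mathcal U_k\to[0,\infty)$,*

$$
\mathbb E\prod_{k=1}^m\psi_k(s_k(\Theta))\le\prod_{k=1}^m\Big(\frac1{|\mathcal U_k|}\sum_{u\in\mathcal U_k}\psi_k(u)^2\Big)^{1/2}.
$$

*Proof.* The keys are independent and uniform. Integrate them one at a time, starting with row $m-1$ and ending with row $1$. After each step, the integrand will be bounded by a product of $m$ nonnegative factors, where factor $k$ is a function of those blocks of $s_k$ whose index pairs have not yet been processed. This holds initially.

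Consider the step for the pair $(j,k)$. Every unprocessed pair $(j',k')$ has $j'\le j$, so its secret $\sigma_{j'}$ involves only rows before $j$. Hence $K_{jk}$ enters the current product through exactly two blocks: $K_{jk}$ in factor $j$, and $T_{jk}=K_{jk}+\sigma_j$ in factor $k$.

Fix all other remaining keys. This fixes $\sigma_j$. Write the two factors as $\psi(K_{jk})$ and $\psi'(K_{jk}+\sigma_j)$. The Cauchy–Schwarz inequality and translation invariance give

$$
\mathbb E_{K_{jk}}\big[\psi(K_{jk})\psi'(K_{jk}+\sigma_j)\big]\le\|\psi\|_2\,\|\psi'\|_2,
$$

with norms taken under the uniform measure on the block. Replace the two factors by these norms. They are functions of their other unprocessed blocks only, so the product form is preserved.

At the end, each $\psi_k$ has been replaced by its iterated $L^2$ norm over all its blocks. This is its $L^2$ norm on $\mathcal U_k$. ∎

*Proof of Theorem 2.* Lemma 4(a) gives the dimensions. If $r$ of the $n$ data points lie in one set, then at least $\binom r2\ge r-1$ pairs lie in a common set. Lemma 4(c) therefore gives

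$$
\Gamma_n(P_Z)\le\mathbb E\max_\theta P_{\boldsymbol Z}(A_\theta)\le\frac1n\Big(1+\frac1q\binom n2\Big)=\frac1n+\frac{n-1}{2q}.
$$

Let $R_\theta$ be uniform on $A_\theta$. Apply Lemma 5 to $\psi_k(u)=e^{g(k,u)/2}$, and then use the inequality of arithmetic and geometric means:

$$
\sum_\theta\mu(\theta)e^{\frac m2\langle R_\theta,g\rangle}\le\prod_{k=1}^m\Big(\frac1{|\mathcal U_k|}\sum_ue^{g(k,u)}\Big)^{1/2}\le\langle P_Z,e^g\rangle^{m/2}.\tag{10}
$$

By Lemma 1, $R$ is $(m/2)$-admissible for $(P_Z,\mu)$. Put $\alpha=\min\{1,m/(2n)\}$. By Lemma 3, the kernel $R'_\theta=\alpha R_\theta+(1-\alpha)P_Z$ is $n$-admissible for $(P_Z,\mu)$. By Lemma 4(b),

$$
G(\theta,P_Z,R'_\theta)=\alpha\big(1-P_Z(A_\theta)\big)\ge\alpha(1-1/q).
$$

Theorem 1 completes the proof. ∎

For $m=2n$, inequality (10) says that the Laplace transform of the random measure $R_\Theta$ is everywhere dominated by that of the type $P_{\boldsymbol Z}$. Thus $R_\Theta$ obeys every Chernoff bound for a linear statistic of the type. Yet it puts all its mass on one member of a class of VC dimension two, while the type typically gives every member mass at most $1/n$.

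## 5. Analysis of Arbitrary Classes

This section shows that the dependence on $m$ in Theorem 2 is the worst possible. The first step bounds one level of a chain.

**Lemma 6.** *Let $R$ be $n$-admissible for $(P_S,\mu)$, let $\Theta\sim\mu$, and let $\xi$ be independent of $\Theta$. If the random function $g:\mathcal Z\to[-1,1]$ is determined by $(\Theta,\xi)$, then for every $t>0$,*

$$
\mathbb E\langle R_\Theta-P_S,g\rangle\le\frac{H(g\mid\xi)}{nt}+\frac{te^t}2\,\mathbb E\langle P_S,|g|\rangle.
$$

*Proof.* Condition on $\xi$. Suppose that $g$ equals the function $u$ with probability $p_u>0$, and let $\nu_u$ be the law of $\Theta$ given this event. Then $D(\nu_u\|\mu)=\log(1/p_u)$. By (1), (5) and $\log x\le x-1$,

$$
t\langle R_{\nu_u}-P_S,u\rangle\le\frac1n\log\frac1{p_u}+\langle P_S,e^{tu}-1-tu\rangle.
$$

For $|u|\le1$, the last integrand is at most $t^2e^t|u|/2$. Divide by $t$ and average over $u$ and $\xi$. ∎

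### 5.1 The Upper Bound

**Theorem 3.** *Let $v,d\ge1$ and $N\ge3$ be integers. If a problem has VC dimension at most $v$, Littlestone dimension at most $d$, and at most $N$ models, then for every reference $P_S$,*

$$
B_n(P_S)\le C\left(\sqrt{\frac vn}+\frac{\min\{d,\ v\log\log N\}}n\right).
$$

*Proof.* Since $B_n\le1$, assume that $\rho=\sqrt{v/n}\le1$. Fix $\mu$, an $n$-admissible kernel $R$, and $\Theta\sim\mu$. By Theorem 1, it suffices to bound $\mathbb E\langle R_\Theta-P_S,\mathbf 1_{A_\Theta}\rangle$.

Let $\xi=(\xi_1,\xi_2,\dots)$ be i.i.d. with law $P_S$ and independent of $\Theta$. Put $a_k=2^{2^k}$. The proof uses functions $f_k:\mathcal Z\to[0,1]$, determined by $(\Theta,\xi)$, such that

$$
\mathbb E\langle P_S,|f_k-\mathbf 1_{A_\Theta}|\rangle\le1/a_k.\tag{11}
$$

Write $h_k=H(f_k\mid\xi)$. Take $f_0\equiv1/2$, so that $h_0=0$. For $k\ge1$, two constructions are available.

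*Step 1: Approximation by covering.* By Haussler's theorem [24], a family of VC dimension at most $v$ has a $\delta$-cover in $L^1(P_S)$ of size at most $e(v+1)(2e/\delta)^v$. Let $f_k$ be a nearest element to $\mathbf 1_{A_\Theta}$ in such a cover with $\delta=1/a_k$. Then (11) holds and

$$
h_k\le\min\{Cv2^k,\ \log N\}.\tag{12}
$$

*Step 2: Approximation by online prediction.* Run a predictor with mistake bound $d$ on the sequence $\xi$, labeled by membership in $A_\Theta$. Let $\varphi_\tau:\mathcal Z\to\{0,1\}$ be its prediction rule before round $\tau$, and set

$$
f_k=\frac1{da_k}\sum_{\tau=1}^{da_k}\varphi_\tau.
$$

The probability of a mistake in round $\tau$ is $\mathbb E\langle P_S,|\varphi_\tau-\mathbf 1_{A_\Theta}|\rangle$. These probabilities sum to at most $d$, which gives (11).

Let $\mathcal T$ be the set of rounds with a mistake, and let $\mathcal T_k=\mathcal T\cap[1,da_k]$. Given $\xi$, the set $\mathcal T_k$ determines the first $da_k$ labels by induction on the round, and so determines $f_k$. This encoding by mistake rounds is taken from [25].

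Give a finite set $\mathcal I$ of positive integers the weight $e^{-d}\prod_{\tau\in\mathcal I}(1+\tau/d)^{-2}$. The weights sum to at most one, because $\sum_{\tau\ge1}(1+\tau/d)^{-2}\le d$. Bounding entropy by cross-entropy gives

$$
h_k\le d+2\,\mathbb E\sum_{\tau\in\mathcal T_k}\log(1+\tau/d).
$$

Let $k_\tau$ be the least $k\ge1$ with $\tau\le da_k$. Then $\log(1+\tau/d)\le2^{k_\tau}$, so $\sum_{k\ge k_\tau}2^{-k}\log(1+\tau/d)\le2$. Since $|\mathcal T|\le d$,

$$
\sum_{k\ge1}2^{-k}h_k\le5d.\tag{13}
$$

*Step 3: Combining the scales.* Let $\kappa\ge0$ be the largest integer with $2^\kappa\rho\le1$. Use Step 1 for $1\le k\le\kappa$. For $k>\kappa$, use either Step 1 throughout or Step 2 throughout. Put

$$
t_k=2^{k-3}\min\{1,2^k\rho\},
$$

so that $e^{t_k}\le a_{k-1}^{1/2}$.

The difference $f_k-f_{k-1}$ has conditional entropy at most $h_k+h_{k-1}$, and its expected $L^1(P_S)$ norm is at most $2/a_{k-1}$. The constant $f_0$ integrates to zero against $R_\Theta-P_S$. Also, $R_\theta\le P_S/\mu(\theta)$ on the support of $\mu$, so (11) implies $\mathbb E\langle R_\Theta-P_S,\mathbf 1_{A_\Theta}-f_k\rangle\to0$. Telescoping and applying Lemma 6 gives

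$$
\mathbb E\langle R_\Theta-P_S,\mathbf 1_{A_\Theta}\rangle\le\sum_{k\ge1}\frac{h_k+h_{k-1}}{nt_k}+\sum_{k\ge1}t_k\,a_{k-1}^{-1/2}.
$$

The second sum is at most $\rho\sum_k4^ka_{k-1}^{-1/2}\le C\rho$. By (12), each term of the first sum with $k\le\kappa$ is at most $C\rho2^{-k}$. The terms with $k>\kappa$ add up to

$$
\frac4n\,2^{-\kappa}h_\kappa+\frac{12}n\sum_{k>\kappa}2^{-k}h_k.
$$

The first of these two terms is at most $Cv/n\le C\rho$. With Step 2, the second is at most $60d/n$ by (13). With Step 1, it is at most

$$
\frac{12}n\sum_{k\ge1}\min\{Cv,\ 2^{-k}\log N\}\le\frac{Cv(1+\log\log N)}n.
$$

Choosing the better construction proves the theorem. ∎

Theorem 3 also explains the size of the example. For fixed $\varepsilon$ and $v=2$, the conclusion $B_n\ge1-\varepsilon$ requires $\log\log N=\Omega(n)$. Theorem 2 achieves it with $\log\log N=O(n\log n)$.

### 5.2 VC Dimension One

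**Theorem 4.** *If the VC dimension is at most one, then $B_n(P_S)\le C/\sqrt n$ for every $P_S$, regardless of the Littlestone dimension.*

*Proof.* Fix $\mu$ and an admissible kernel $R$. Admissibility does not depend on the loss, so Theorems 1 and 3 can be applied to any family of sets indexed by $\mathcal M$.

First, let $(E_\theta)$ be totally ordered by inclusion. Group the sets by the value of $\lfloor nP_S(E_\theta)\rfloor$, and let $E_\theta^+$ be the largest set in the group of $E_\theta$. Then

$$
\langle R_\theta-P_S,\mathbf 1_{E_\theta}\rangle\le\langle R_\theta-P_S,\mathbf 1_{E_\theta^+}\rangle+1/n.
$$

The family $(E^+_\theta)$ has VC dimension at most one and at most $n+1$ distinct members. Its Littlestone dimension is therefore at most $\log_2(n+1)$. Applying Theorem 3, and repeating the argument for the complements, gives

$$
|\mathbb E\langle R_\Theta-P_S,\mathbf 1_{E_\Theta}\rangle|\le C/\sqrt n.\tag{14}
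$$

The general case uses the known tree structure of classes of VC dimension one [26]. Fix a model $\theta_0$, and let $F_\theta$ be the symmetric difference of $A_\theta$ and $A_{\theta_0}$. Put $\mathcal I_z=\{\theta:z\in F_\theta\}$. Any two sets $\mathcal I_z$ and $\mathcal I_{z'}$ are disjoint or nested. Otherwise, since $F_{\theta_0}=\emptyset$, the pair $\{z,z'\}$ would be shattered by $(F_\theta)$, and hence by $(A_\theta)$.

The models can thus be numbered so that each $\mathcal I_z$ is an interval $\{\theta:i_z<\theta\le j_z\}$ with $i_z\le j_z$. Then

$$
\mathbf 1_{A_\theta}(z)=\mathbf 1_{A_{\theta_0}}(z)+\big(\mathbf 1\{z\notin A_{\theta_0}\}-\mathbf 1\{z\in A_{\theta_0}\}\big)\big(\mathbf 1\{i_z<\theta\}-\mathbf 1\{j_z<\theta\}\big).
$$

The first term contributes zero because $R_\mu=P_S$. The product expands into four signed indicators of sets that increase with $\theta$. Inequality (14) applies to each. ∎

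## 6. Analysis of the Generalization Gap

The preceding bounds determine the worst-case order of the best chained WCDG bound.

**Theorem 5 (Exact Rate).** *For integers $1\le v\le d$ and $n\ge1$, let $B_n^\star(v,d)$ be the supremum of $B_n(P_Z)$ over problems of VC dimension at most $v$ and Littlestone dimension at most $d$. Up to universal constant factors,*

$$
B_n^\star(v,d)\asymp
\begin{cases}
1/\sqrt n,&v=1,\\[4pt]
\min\big\{1,\ \sqrt{v/n}+d/n\big\},&v\ge2.
\end{cases}
$$

*Proof.* The upper bounds follow from (8) and Theorems 3 and 4. For $v\ge2$, Theorem 2 with $m=d$ and $q=2$ gives $B_n^\star(v,d)\ge\frac14\min\{1,d/n\}$.

For the other term, use the standard example of all subsets of $v$ equally likely points. Both its dimensions equal $v$, and $\Gamma_n=\frac v{2n}\mathbb E|X|$, where $X$ is a centered binomial variable with parameters $n$ and $1/v$. Its variance satisfies $s^2\ge n/(2v)$, and $\mathbb EX^4\le3s^4+s^2$. Hölder's inequality gives

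$$
\mathbb E|X|\ge\frac{s^3}{(\mathbb EX^4)^{1/2}}\ge\frac12\min\{s,s^2\}.
$$

Hence $B_n\ge\Gamma_n\ge\frac18\min\{1,\sqrt{v/n}\}$. The larger of the two lower bounds has the claimed order.

For $v=1$, use the two singletons of a set of two equally likely points. Both dimensions equal one, and $\Gamma_n$ is the same as for all subsets of those two points. ∎

For $v\ge2$ and small $\varepsilon$, certifying a gap of $\varepsilon$ therefore takes $\Theta(v/\varepsilon^2+d/\varepsilon)$ data points in the worst case. By (2), the gap itself is at most $\varepsilon$ after $O(v/\varepsilon^2)$ data points.

### 6.1 Arbitrarily Slow Bounds on a Fixed Problem

In this subsection, $\mathcal M$ and $\mathcal Z$ are countable. Definition 1 is used with finitely supported $\mu$ and bounded $g_i$, and maxima become suprema. Inequality (7) and Lemma 3 are unchanged.

**Corollary 1.** *Let $\varepsilon_n\le1/4$ be any positive sequence tending to zero. There is a single problem of VC dimension at most two such that, for every $n$,*

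$$
\Gamma_n(P_Z)\le C/\sqrt n\qquad\text{and}\qquad B_n(P_Z)\ge\varepsilon_n.
$$

*Proof.* Choose positive integers $n_1<n_2<\cdots$ such that $\varepsilon_n\le2^{-r-2}$ for all $n>n_r$. Take the disjoint union, over $r\ge1$, of the problems in Theorem 2 with $m=2n_r$ and $q=2$. Give component $r$ probability $2^{-r}$. Each set $A_\theta$ lies within one component, so the VC dimension remains at most two and (2) applies.

For $n\le n_r$, apply Lemma 3 to the kernel of component $r$, with $\alpha=2^{-r}$ and with $P'$ equal to $P_Z$ conditioned on the other components. Then (7) gives $B_n(P_Z)\ge2^{-r-1}$. For the least $r$ with $n\le n_r$, this is at least $\varepsilon_n$. ∎

### 6.2 Empirical Risk Minimization

Algorithm-dependent chains, as in [6, 7], replace $I(V_k;\Theta)$ in (4) by $I(V_k;\boldsymbol Z)$, which can be smaller. The lower bound survives this replacement.

**Corollary 2.** *For every $n$ and $\varepsilon\in(0,1)$, there are a problem of VC dimension at most two and a deterministic empirical risk minimizer whose doubly-expected gap is at most $(1+\varepsilon)/n$. Every bound of the form (4) for this algorithm, with $P_S=P_Z$ and with $I(V_k;\boldsymbol Z)$ in place of $I(V_k;\Theta)$, is at least $1-\varepsilon$.*

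*Proof.* Start from a problem satisfying (9). Append to each pattern an independent feature, uniform on $\{1,\dots,|\mathcal M|!\}$, that all models ignore. The VC dimension and $\Gamma_n$ do not change. The product of $R_\theta$ with the law of this feature remains admissible, so (9) still holds.

List the empirical risk minimizers in a fixed order. Select one using the extra feature of $Z_1$, reduced modulo their number. This deterministic algorithm selects uniformly among the minimizers, conditionally on the original patterns.

Each $s_k$ is additive. For any model $\theta'$, the translations $\theta\mapsto\theta+\theta'$ and $(k,u)\mapsto(k,u+s_k(\theta'))$ therefore preserve the loss and $P_Z$. Hence the output has the uniform law $\mu$.

Finally, $\Theta$ is a function of $\boldsymbol Z$, and $V_k$ is generated from $\Theta$. Thus $I(V_k;\boldsymbol Z)=I(V_k;\Theta)$, and the bound is at least $B_n(P_Z,\mu)\ge1-\varepsilon$. ∎

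### 6.3 The Aggregated Type as Reference

Let $\boldsymbol Z'$ be an independent test dataset of size $n$. The aggregated dataset has type $P_0=\frac12(P_{\boldsymbol Z}+P_{\boldsymbol Z'})$, which is proposed as a reference in [1]. That a second sample restores VC rates is a familiar principle; see, for example, [5]. For WCDG chains it takes the following form.

**Theorem 6.** *If the VC dimension is at most $v\ge1$, then*

$$
\Gamma_n(P_Z)\le2\,\mathbb E\,B_n(P_0)\le C\sqrt{v/n}.
$$

*Proof.* For any algorithm trained on $\boldsymbol Z$,

$$
\mathbb E\,G(\Theta,P_Z,P_{\boldsymbol Z})=\mathbb E\,G(\Theta,P_{\boldsymbol Z'},P_{\boldsymbol Z})=2\,\mathbb E\,G(\Theta,P_0,P_{\boldsymbol Z}).
$$

Given $P_0$, the training dataset is a sample without replacement from the $2n$ aggregated points. By Hoeffding [27, Theorem 4], the expectation of a continuous convex function of its sum is at most the corresponding expectation for sampling with replacement. Therefore

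$$
\mathbb E\big[e^{n\langle P_{\boldsymbol Z},g\rangle}\mid P_0\big]\le\langle P_0,e^g\rangle^n.
$$

By Jensen's inequality and Lemma 1, the kernel $\mathbb E[P_{\boldsymbol Z}\mid\Theta=\theta,P_0]$ is $n$-admissible for $P_0$ and the conditional law of $\Theta$. Theorem 1 gives the first inequality.

For the second, assume $v\le n$. Admissible kernels are supported on $\operatorname{supp}P_0$, so the sets $A_\theta$ may be restricted to these at most $2n$ points. By the Sauer–Shelah lemma, there are at most $(2en/v)^v$ distinct restrictions. Their Littlestone dimension is thus at most $v\log_2(2en/v)\le C\sqrt{vn}$. Theorem 3 completes the proof. ∎

## 7. Conclusions and Final Remarks

The identities of [1] hold for any suitable reference measure, but the bounds obtained from the corresponding worst cases depend strongly on that choice. With the true distribution as reference, the best chain has worst-case order $\min\{1,\sqrt{v/n}+d/n\}$ for $v\ge2$. At VC dimension two it can already lose the largest possible factor, $n$. With the aggregated type as reference, the VC rate is recovered.

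The lower bounds concern the chains of Definition 1 and their algorithm-dependent form in Corollary 2. They do not cover individual-sample information [28], information conditioned on a second sample [29], or stability arguments. One quantitative question remains open. At VC dimension two, the least number $N$ of models that makes every chain vacuous satisfies $\log\log N=\Omega(n)$ and $\log\log N=O(n\log n)$, and the exact order is not determined here.
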